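# Universally truthful auctions for bundles of bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial auctions in which each bidder places integer bids on any number of alternative bundles, each containing at most $t$ items. A $t$-approximation that is truthful in expectation is known. The known polynomial-time mechanisms that are truthful for every outcome of their coins lose a factor that grows with the number of items, even for $t=2$. We remove this dependence. Our first result is a polynomial-time universally truthful mechanism with approximation ratio $2^{O(t)}$, whatever the numbers of bidders and items. It posts item prices, and it works online when a known number of bidders arrive in random order. Our second result improves the ratio to $O(t^2)$ when every item has at least $t$ copies. The main tool is a random enlargement of the supplies in the allocation LP, which makes its dual prices safe to offer to a new bidder.

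## 1 Introduction

A combinatorial auction in which nobody wins more than $t$ items is a hypergraph matching problem with private weights. Parekh and Pritchard [16] asked which truthful and approximately efficient mechanisms exist in this setting. They combined LP rounding with the framework of Lavi and Swamy [14] to obtain a $t$-approximation. That mechanism is truthful only in expectation: a bidder who is not risk neutral, or who learns the coin flips, may gain by lying.

We consider the stronger requirement of *universal truthfulness*, under which the mechanism is a distribution over deterministic dominant-strategy mechanisms. Here the guarantee known for bundles of size $t$ is the $O(t\log m)$ of Krysta and Vöcking [13], where $m$ is the number of items. To our knowledge, no polynomial-time ratio depending on $t$ alone was known for any $t\ge2$. We show that such a ratio is achievable.

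**Problem definition.** There are $n$ bidders and a set $M=\{1,\dots,m\}$ of items. Item $j$ has $b_j\ge1$ copies, and we put $b=\min_j b_j$. A *bundle* is a set of at most $t$ items, possibly empty. Bidder $i$ has a private list of nonempty bundles with positive integer values. Her value $v_i(S)$ for a set $S$ is the largest value of a listed bundle contained in $S$, or $0$ if there is none. Her utility is her value minus her payment.

For a set $N$ of bidders, let $\mathrm{OPT}(N)$ be the optimum of the natural LP:

$$
\begin{aligned}
\text{Maximize}\quad&\sum_{i\in N}\sum_{S}v_i(S)\,x_{iS}\\
\text{subject to}\quad&\sum_S x_{iS}=1&&\forall i\in N\\
&\sum_{i\in N}\sum_{S\ni j}x_{iS}\le b_j&&\forall j\in M\\
&x\ge0.
\end{aligned}
$$

Here $S$ ranges over bundles. We write $\mathrm{OPT}$ when $N$ contains all bidders. A mechanism is an *LP-relative $\alpha$-approximation* if its expected welfare under truthful bidding is at least $\mathrm{OPT}/\alpha$.

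In the *random-order model*, the mechanism knows $n$, $t$ and the supplies. The bidders arrive in uniformly random order and must be served on arrival. An offline mechanism can shuffle the bidders itself, so our results also hold offline.

For a vector $y\in\mathbb R^M$ we write $y(S)=\sum_{j\in S}y_j$, and $\chi^S$ denotes the indicator vector of $S$.

**Our technique.** Posted prices are truthful, but they do not let the seller refuse a purchase. An item that matters to one high bidder may go to any of a crowd of low bidders who arrive before her. We therefore need prices at which each item is rarely sold, at every scale of values. There are two obstacles.

First, dual prices computed from earlier bidders may attract too many new ones. We add an independent geometric random variable to each supply before solving the LP. If a new bidder strictly prefers $S$ at the resulting prices, then the LP that includes her, with one more copy of each item of $S$, gives her $S$. Adding these copies changes the probability of the supply vector by a factor of at most $e$. Hence the LP's own constraints bound the expected demand of new bidders.

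Second, a bidder whose favourite bundle is sold out buys another one, and truthfulness forbids us to stop her. These second choices can cause further shortages. We anticipate them by hiding a random set of items from each bidder in the LP. An exponential moment bound then shows that shortages do not spread.

**Our results.** All our mechanisms run in polynomial time, are universally truthful, and work in the random-order model. Their guarantees are LP-relative.

- For arbitrary supplies we obtain a $2^{O(t)}$-approximation (Theorem 2). This is a constant for each fixed $t$.
- If every item has at least $b$ copies, we obtain the ratio $O\big((b+t)((8t+8)^{t/b}-1)\big)$ (Theorem 3). This is $O(t^2)$ for $b\ge t$ and $O(t\log t)$ for $b\ge t\ln(8t+8)$.

With unit supplies, some dependence on $t$ is unavoidable. Even without incentives, no polynomial-time algorithm achieves $t/(4+\varepsilon)$ for large $t$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$ [8]. We do not know whether an exponential dependence is necessary, or whether a deterministic mechanism can achieve a ratio depending only on $t$.

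**Related work.** The universally truthful mechanism of Krysta and Vöcking [13] works in random order and has ratio $O(t^{1/b}\log(bm))$ when each item has $b$ copies. It remains better than ours when $m$ is small compared with our bounds. For XOS valuations, which exclude complements, ratios polynomial in $\log\log m$ are known [2, 18]. Constant ratios are known for XOS valuations given polynomially many samples from a prior [7]. For bundles of size $t$ and a known prior, item prices achieve $t+1$ [6]. If each bidder wants a single bundle, a greedy mechanism is truthful [15].

For random arrivals, Kesselheim, Radke, Tönnis and Vöcking [11] gave an $O(t)$-competitive algorithm that is not truthful. In their work on online packing LPs [12], the algorithmic guarantees depend only on the column sparsity and the capacities, but those of the truthful-in-expectation version depend on $m$. Reiffenhäuser [17] gave an optimal truthful mechanism for $t=1$.

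We use several known ideas. Conditioning on the set of bidders seen so far follows [11, 12]. Learning dual prices from earlier arrivals appears in [1], and the over-demand caused by such prices is studied in [9]. Our random supplies are a one-sided form of objective perturbation from differential privacy [5]. Random scaling of bids is used, for another purpose, in [3]. The masks of Section 3 come from the permutation proof [10] of the set-pair inequality of Bollobás [4].

## 2 Posted prices from randomly enlarged supplies

The mechanism has two parameters. One is a number $q\in(0,1/2]$. The other is a distribution on sets $R\subseteq M$, called *masks*, such that $\Pr[S\subseteq R]\ge\rho>0$ for every bundle $S$. Let $H$ be the least power of two with $H\ge 8n4^m/\rho$.

A *proxy* for bidder $i$ consists of the following independent random objects:

- a mask $R_i$;
- a multiplier $w_i$, uniform on $\{1/H,2/H,\dots,1\}$;
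- for each item $j$, a surcharge $\eta_{ij}$, uniform on $\{k/(2tH):1\le k\le H\}$.

The proxy may receive only bundles $S\subseteq R_i$, and it values them at
$$f_i(S)=w_i\,\big(v_i(S)-\eta_i(S)\big).$$
The surcharges serve to break ties. Note that $\eta_i(S)\le 1/2$ for every bundle.

The *enlarged supplies* are $c_j=b_j+G_j$, where the $G_j$ are independent and
$$\Pr[G_j=k]=\frac1{t+1}\Big(\frac t{t+1}\Big)^k\qquad(k\ge0).$$
Thus $\mathbb E[c_j]=b_j+t$. For every possible vector $c$ and every bundle $S$,
$$\Pr[c]\le(1+1/t)^t\,\Pr[c+\chi^S]\le e\,\Pr[c+\chi^S].\tag{1}$$

Given proxies for a set $X$ of bidders, let $\mathrm{LP}(X,c)$ be the natural LP with values $f_i$, bundles $S\subseteq R_i$, and supplies $c$. Its dual is
$$\min_{p\ge0}\ \ c\cdot p+\sum_{i\in X}u_i(p),\qquad\text{where}\quad u_i(p)=\max_{S\subseteq R_i}\big(f_i(S)-p(S)\big).\tag{2}$$
Let $p(X,c)$ be the lexicographically smallest minimizer. It does not depend on the order in which $X$ arrived.

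---

**Algorithm 1** Posted prices with enlarged supplies

1. Let $\ell_0=n-\lfloor qn\rfloor$. Record the bids of the first $\ell_0-1$ arrivals and give them nothing.
2. **for** $\ell=\ell_0,\dots,n$ **do**
   - Let $i$ be the $\ell$th arrival and $X$ the set of all earlier arrivals.
   - Draw fresh proxies for $X$, a fresh vector $c$, and fresh $w_i$ and $\eta_i$.
   - Compute $p=p(X,c)$. Offer each item $j$ that is not sold out at the price $\eta_{ij}+p_j/w_i$.
   - Give $i$ her best available bundle at these prices, charge its price, and record her bid.

---

We break ties between bundles in favour of the smaller value of $\sum_{j\in S}2^j$. The posted prices then define a strict order $\succ$ on all bundles, available or not. It is the order by $f_i(S)-p(S)$, and it does not depend on earlier sales. For $A\subseteq M$, let $\operatorname{top}(A)$ be the best bundle contained in $A$.

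**Proposition 1.** *Algorithm 1 is universally truthful and individually rational, and its payments are nonnegative. It runs in polynomial time if $\log(1/\rho)$ is polynomially bounded and masks can be sampled in polynomial time.*

*Proof.* Fix the arrival order and all random choices. A bidder's menu depends only on the bids of earlier bidders. She receives her best option from that menu, and the empty bundle is free. This proves the incentive claims.

Since the surcharges are positive, only listed bundles and the empty bundle matter in (2). So (2) is an LP of polynomial size. If $c_j>n$, then $p_j=0$ in every dual optimum, and the exact value of $c_j$ is irrelevant. It therefore suffices to sample $\min\{c_j,n+1\}$. □

***Leaving one bidder out.*** For the next two lemmas, fix a set $N$ of bidders and draw $c$ and proxies for all of $N$. For $i\in N$, let $\operatorname{top}_i$ refer to the order that $i$ has under $p(N-i,c)$. This order has the same distribution as in a step of Algorithm 1 with $X=N-i$, and it is independent of $R_i$. Let $x=x(c)$ be an optimal solution of $\mathrm{LP}(N,c)$, chosen by any fixed rule.

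**Lemma 1.** *For every item $j$,*
$$\sum_{i\in N}\Pr[\,j\in\operatorname{top}_i(R_i)\,]\le e(b_j+t)+1 .$$

*Proof.* First fix all the proxies. Say that $i$ *strictly demands* $S$ at $c$ if $S$ is the unique maximizer in the definition of $u_i(p)$ for $p=p(N-i,c)$.

Suppose this happens. Extend an optimal solution of $\mathrm{LP}(N-i,c)$ by giving $S$ to $i$. The result is feasible for $\mathrm{LP}(N,c+\chi^S)$, and its value is
$$c\cdot p+\sum_{h\in N-i}u_h(p)+f_i(S)=(c+\chi^S)\cdot p+\sum_{h\in N}u_h(p).$$
Hence $p$ is an optimal dual solution for $\mathrm{LP}(N,c+\chi^S)$. By complementary slackness, every optimal primal solution gives $i$ only maximizers of $f_i-p$. So $x_{iS}(c+\chi^S)=1$. By (1),
$$\Pr_c[\,i\text{ strictly demands }S\,]\le\sum_c\Pr[c]\,x_{iS}(c+\chi^S)\le e\,\mathbb E_c[x_{iS}(c)].$$
Summing over $i\in N$ and $S\ni j$ gives at most $e\,\mathbb E[c_j]=e(b_j+t)$.

It remains to account for ties. The vector $p(N-i,c)$ is independent of $\eta_i$. Two distinct bundles differ in some item, and when everything else is fixed, at most one value of its surcharge makes them tie for $i$. So $i$ has a tie with probability at most $4^m/H\le1/n$. Ties therefore add at most $1$ to the sum. □

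Dual prices can leave bidders with almost no utility. The multipliers ensure that their first choices are still valuable.

**Lemma 2.** $\displaystyle\sum_{i\in N}\mathbb E\big[v_i(\operatorname{top}_i(M))\big]\ge\frac\rho8\,\mathrm{OPT}(N).$

*Proof.* Write $\bar v_i(S)=v_i(S)-\eta_i(S)$ and $V_i=\sum_S\bar v_i(S)x_{iS}$. We have $V_i\ge0$, since otherwise giving $i$ the empty bundle would improve $x$. So the value of $\mathrm{LP}(N,c)$ is $\sum_iw_iV_i\le\sum_iV_i$.

Take an optimal solution of the natural LP for $N$. Keep the coordinates with $v_i(S)\ge1$ and $S\subseteq R_i$, and move the remaining mass to the empty bundle. The result is feasible for $\mathrm{LP}(N,c)$. On the kept coordinates $\bar v_i(S)\ge v_i(S)/2$, and $\mathbb E[w_i]\ge1/2$. Therefore
$$\sum_{i\in N}\mathbb E[V_i]\ge\frac\rho4\,\mathrm{OPT}(N).\tag{3}$$

Now fix $i$ and all random choices except $w_i$. This fixes $p=p(N-i,c)$. For $w\in[0,1]$, let
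$$U(w)=\max_S\big(w\,\bar v_i(S)-p(S)\big),$$
where the maximum is over all bundles. Let $L(w)$ be the value of $\mathrm{LP}(N,c)$ when $w_i=w$. Then $U(0)=0$, and $L(0)$ is the value of $\mathrm{LP}(N-i,c)$. Using $p$ in (2) gives
$$L(1)-L(0)\le U(1).\tag{4}$$

When $w_i=w$, the bundle $\operatorname{top}_i(M)$ attains $U(w)$. Hence
$$U(w)-U(w-1/H)\le\bar v_i(\operatorname{top}_i(M))/H.$$
Summing over $w=1/H,\dots,1$ yields
$$U(1)\le\mathbb E_{w_i}\big[v_i(\operatorname{top}_i(M))\big].\tag{5}$$

Write $V_i(w)$ for the value of $V_i$ when $w_i=w$. The optimal solution for $w$ remains feasible for $w+1/H$, so
$$L(w+1/H)-L(w)\ge V_i(w)/H.$$
Sum this over $w=1/H,\dots,1-1/H$. Since $L(1/H)\ge L(0)$ and $V_i(1)\le\max_Sv_i(S)\le\mathrm{OPT}(N)$, we obtain
$$\mathbb E_{w_i}[V_i]\le L(1)-L(0)+\mathrm{OPT}(N)/H.$$
Apply (4) and (5), take expectations, and sum over $i$. The lemma follows from (3) and $n/H\le\rho/8$. □

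***Second choices.*** Lemma 1 controls what bidders choose under masks, whereas they actually choose among the items that remain. The following definition connects the two.

A *sales vector* is an integer vector $s$ with $0\le s_j\le b_j$ for all $j$. Its set of available items is $A(s)=\{j:s_j<b_j\}$. For $Q\subseteq M$, put $\beta(Q)=\sum_{j\in Q}b_j/b$.

**Definition 1.** Numbers $z>1$, $\kappa>0$ and $K\ge1$ are *admissible* for a mask distribution if
$$e^\kappa-1\le\frac{z^b-1}{2t}\tag{6}$$
and the following holds. For every strict order on bundles and every $Q\subseteq M$, there is a finite list of pairs $(W,r)$, called *witnesses*, with $W\subseteq M\setminus Q$ and $r\ge0$, such that:

(i) if $s$ is a sales vector and $\operatorname{top}(A(s))$ meets $Q$, then $s(W)\ge r$ for some witness $(W,r)$;

(ii) $\displaystyle\sum_{(W,r)}e^{\kappa\beta(W)}z^{-r}\le K\cdot\Pr_R[\operatorname{top}(R)\text{ meets }Q]$.

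A witness explains a purchase in $Q$ by earlier sales outside $Q$. Witnesses are used only in the analysis.

***Selecting $q$.*** Fix admissible numbers, and put
$$\Lambda=e(b+t)+1,\qquad\Gamma=K\Lambda(z^t-1).$$
Choose
$$q\le\min\Big\{\frac12,\ \frac{\kappa}{2\Gamma}\Big\}.\tag{7}$$
Let $N_\ell$ be the set of the first $\ell$ arrivals and $s^\ell$ the sales vector after they have been served. Put $\kappa_\ell=\Gamma\sum_{k=\ell_0}^{\ell}1/k$, which is $0$ for $\ell<\ell_0$. For $\ell\le n-1$, this sum has at most $qn$ terms, each at most $2/n$. So $\kappa_\ell\le\kappa$ for $\ell\le n-1$.

**Lemma 3.** *For every $\ell\le n-1$, every set $N$ of $\ell$ bidders, and every $Q\subseteq M$,*
$$\mathbb E\big[z^{s^\ell(Q)}\ \big|\ N_\ell=N\big]\le e^{\kappa_\ell\beta(Q)}.$$

*Proof.* We use induction on $\ell$, for all $N$ and $Q$ at once. For $\ell<\ell_0$ nothing has been sold, so the claim holds.

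Let $\ell\ge\ell_0$. Condition on $N_\ell=N$, on the identity $i$ of the $\ell$th arrival, and on the random choices of step $\ell$. This fixes the order of $i$ on bundles, and hence a list of witnesses for $Q$. The first $\ell-1$ steps are still distributed as they are given only $N_{\ell-1}=N-i$. So the inductive hypothesis applies to $s=s^{\ell-1}$.

Bidder $i$ buys at most $t$ items. By (i), and because each $W$ is disjoint from $Q$,
$$z^{s^\ell(Q)}\le z^{s(Q)}+(z^t-1)\sum_{(W,r)}z^{s(Q\cup W)-r}.$$
Apply the inductive hypothesis to $Q$ and to each $Q\cup W$. By $\kappa_{\ell-1}\le\kappa$ and (ii), the conditional expectation of the left side is at most
$$e^{\kappa_{\ell-1}\beta(Q)}\Big(1+(z^t-1)K\,\Pr_R[\operatorname{top}(R)\text{ meets }Q]\Big).$$

Now average over the random choices of step $\ell$ and over $i$, which is uniform in $N$. By Lemma 1, the average of the last probability is at most
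$$\frac1\ell\sum_{j\in Q}\big(e(b_j+t)+1\big)\le\frac{\Lambda\beta(Q)}\ell .$$
We obtain the bound $e^{\kappa_{\ell-1}\beta(Q)}\big(1+\Gamma\beta(Q)/\ell\big)\le e^{\kappa_\ell\beta(Q)}$. □

***Approximation guarantee.***

**Theorem 1.** *If $z,\kappa,K$ are admissible for the mask distribution and $q$ satisfies (7), then Algorithm 1 is an LP-relative $16/(\rho q)$-approximation in the random-order model.*

*Proof.* Fix $\ell\ge\ell_0$. As before, condition on $N_\ell=N$, on the $\ell$th arrival $i$, and on the random choices of step $\ell$. This fixes her first choice $\operatorname{top}_i(M)$.

Apply Lemma 3 to $Q=\{j\}$ at time $\ell-1$, and Markov's inequality to $z^{s_j^{\ell-1}}-1$. The conditional probability that $j$ is sold out is at most
$$\frac{e^{\kappa b_j/b}-1}{z^{b_j}-1}\le\frac{e^\kappa-1}{z^b-1}\le\frac1{2t}.$$
The first inequality holds because $y\mapsto y^{b_j/b}$ is convex and $1<e^\kappa<z^b$. The second is (6). Thus $i$ obtains her first choice with conditional probability at least $1/2$.

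By Lemma 2, the expected welfare of step $\ell$ is therefore at least
$$\frac1{2\ell}\cdot\frac\rho8\,\mathbb E[\mathrm{OPT}(N_\ell)]\ge\frac{\rho}{16n}\,\mathrm{OPT}.$$
Here $\mathbb E[\mathrm{OPT}(N_\ell)]\ge(\ell/n)\,\mathrm{OPT}$, as we see by restricting an optimal solution to $N_\ell$. There are $\lfloor qn\rfloor+1\ge qn$ such steps. □

## 3 Application: Unit supplies

We now find admissible numbers when every $b_j$ equals $1$. Order the items and one extra marker uniformly at random, and let $R$ consist of the items that precede the marker. We may take $\rho=1/(t+1)$. Put
$$g(d)=(d+t+1)\binom{d+t}{t}.$$
If a bundle $S$ is disjoint from a set $B$ of $d$ items, then
$$\Pr[S\subseteq R,\ B\cap R=\emptyset]=\frac{|S|!\,d!}{(|S|+d+1)!}\ge\frac1{g(d)}.\tag{8}$$

A *transversal* of a family of sets is a set that meets every member. Let $\tau(\mathcal G)$ be the smallest size of a transversal of $\mathcal G$. For a bidder to choose $S$, the sold items must form a transversal of the bundles she prefers to $S$. The next lemma shows that this forces many sales within a small set.

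We use the inequality of Bollobás [4]. Suppose $|A_i|\le a$ and $|B_i|\le a'$ for $1\le i\le F$, and $A_i\cap B_h=\emptyset$ exactly when $i=h$. Then $F\le\binom{a+a'}{a}$.

**Lemma 4.** *Let $C=t\cdot117^t$. Let $\mathcal G$ be a finite family of nonempty sets of size at most $t$, and let $d=\tau(\mathcal G)$. There are an integer $r\ge0$ and a set $W\subseteq\bigcup\mathcal G$ such that every transversal of $\mathcal G$ has at least $r$ elements in $W$, and*
$$|W|\le Cr,\qquad g(d)\le C\,2^r.$$

*Proof.* Let $k=\lfloor\sqrt{d/t}\rfloor$, $r=tk$ and $a=(k+1)^2+1$. Then $d+t+1\le ta$. Also $a^2\le43\cdot2^k$ for all $k\ge0$, since $a^2/2^k$ is largest at $k=5$. Hence
$$g(d)\le ta(ea)^t\le t(ea^2)^t\le t(43e)^t\,2^{tk}\le C\,2^r.$$

It now suffices to find a subfamily with at most $Cr/t$ members and transversal number at least $r$. We then take $W$ to be its union. If $k=0$, the empty subfamily will do.

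Suppose $k\ge t$. The union of a maximal collection of disjoint members of $\mathcal G$ is a transversal. So this collection has at least $d/t\ge k^2\ge r$ members, and any $r$ of them will do.

Suppose $1\le k<t$. Let $\mathcal F\subseteq\mathcal G$ be inclusion-minimal subject to $\tau(\mathcal F)\ge tk^2$. For each member of $\mathcal F$, some set of size less than $tk^2$ meets all the other members and misses that one. By Bollobás's inequality,
$$F:=|\mathcal F|\le\binom{tk^2-1+t}{t}\le\big(e(k^2+1)\big)^t\le(2e)^{tk}.$$

**Claim.** If $\mathcal C$ is a nonempty finite collection of sets of size less than $r$, then some $T\in\mathcal F$ is disjoint from at least a $(2e)^{-t}$ fraction of $\mathcal C$.

To see this, let $\pi_T$ be the fraction of $\mathcal C$ that is disjoint from $T$. Draw $k$ members of $\mathcal C$ independently and uniformly. Their union has size less than $tk^2$, so some member of $\mathcal F$ misses all of them. Thus $\sum_{T\in\mathcal F}\pi_T^k\ge1$, and some $\pi_T$ is at least $F^{-1/k}\ge(2e)^{-t}$. This proves the claim.

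Start with the collection $\mathcal C$ of all subsets of $\bigcup\mathcal F$ of size less than $r$. It has at most $(tF+1)^{r-1}$ members. Repeatedly select $T$ as in the claim and delete from $\mathcal C$ the sets disjoint from $T$. The collection is empty after at most
$$(2e)^t\,r\ln(tF+1)\le3t^2(2e)^t\,r\le Cr/t$$
selections. No set of size less than $r$ meets all the selected members, so they form the required subfamily. □

**Lemma 5.** *With unit supplies and the masks of this section, $z=4$, $\kappa=(\ln2)/C$ and $K=C$ are admissible.*

*Proof.* Condition (6) holds because $e^\kappa-1\le2^{1/t}-1\le1/t$.

Fix an order $\succ$ and a set $Q$. For each bundle $S$ that meets $Q$, define
$$\mathcal G_S=\{T\setminus(S\cup Q):T\succ S\}.$$
Discard $S$ if $\emptyset\in\mathcal G_S$. Otherwise, let $(W_S,r_S)$ be the pair that Lemma 4 gives for $\mathcal G_S$. These pairs are our witnesses. Each $W_S$ is disjoint from $Q$.

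For (i), let $Z$ be the set of sold items, and suppose that $\operatorname{top}(M\setminus Z)$ meets $Q$. Let $S$ be the best bundle that avoids $Z\setminus Q$. Then $S$ meets $Q$, since otherwise $S$ would avoid $Z$ and equal $\operatorname{top}(M\setminus Z)$. Every $T\succ S$ contains an item of $Z\setminus Q$, and this item is not in $S$. So $S$ was not discarded, and $Z$ is a transversal of $\mathcal G_S$. Hence $s(W_S)=|Z\cap W_S|\ge r_S$.

For (ii), let $S$ be a bundle that was not discarded. Let $B$ be a smallest transversal of $\mathcal G_S$, and put $d=|B|$. Then $B$ is disjoint from $S$. If $S\subseteq R$ and $B\cap R=\emptyset$, then $\operatorname{top}(R)=S$. By Lemma 4 and (8),
$$e^{\kappa|W_S|}\,4^{-r_S}\le2^{-r_S}\le\frac C{g(d)}\le C\,\Pr[\operatorname{top}(R)=S].$$
Summing over $S$ gives (ii). □

**Theorem 2.** *For integer bids on bundles of at most $t$ items and arbitrary supplies, there is a polynomial-time universally truthful posted-price mechanism that is an LP-relative $2^{O(t)}$-approximation in the random-order model.*

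*Proof.* For unit supplies, Lemma 5 gives $\Gamma/\kappa=O(t\,4^tC^2)=2^{O(t)}$. Take $q$ within a factor of two of the bound in (7), and apply Proposition 1 and Theorem 1.

For general supplies, treat $\min\{b_j,n\}$ copies of item $j$ as distinct items, among which all bidders are indifferent. Spreading a fractional solution evenly over the copies shows that the LP optimum does not decrease. Prices are positive, so nobody buys two copies of one item.

The enlarged bid lists need not be written down. A best bundle can be found by taking, for each listed bundle, the cheapest permitted copy of each of its items, with ties going to the smallest index. This also gives a separation oracle for (2), which the ellipsoid method then solves in polynomial time. □

## 4 A polynomial ratio for larger supplies

The exponential loss arises because a single purchase can sell out $t$ items and so push another bidder $t$ steps down her list. With larger supplies, many purchases are needed to do this, and simpler witnesses suffice.

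In this section, the mask omits each item independently with probability $1/(t+1)$. We may take $\rho=1/e$.

**Lemma 6.** *For these masks and any supplies with minimum $b$, the numbers $z=(8t+8)^{1/b}$, $\kappa=1$ and $K=e$ are admissible.*

*Proof.* Condition (6) reads $e-1\le(8t+7)/(2t)$, which holds.

Fix an order and a set $Q$. Given a set $Z$ of unavailable items, run the following procedure, starting from $B=\emptyset$.

1. Let $S=\operatorname{top}(M\setminus B)$.
2. If $S$ meets $Q$, stop with success.
3. Otherwise, if $S\cap Z=\emptyset$, stop with failure.
4. Otherwise, add the smallest item of $S\cap Z$ to $B$ and return to step 1.

The *record* of a run is the sequence of items added to $B$. It determines all the bundles examined. For each record $\sigma$ that occurs in a successful run for some $Z$, let $B_\sigma$ and $S_\sigma$ be the final values of $B$ and $S$. We take the witness $\big(B_\sigma,\sum_{j\in B_\sigma}b_j\big)$. Items are added only from bundles that miss $Q$, so $B_\sigma$ is disjoint from $Q$.

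For (i), let $Z$ be the set of sold-out items. We always have $B\subseteq Z$. A failed run therefore ends with $S=\operatorname{top}(M\setminus Z)$ and $S\cap Q=\emptyset$. So if $\operatorname{top}(M\setminus Z)$ meets $Q$, the run succeeds with some record $\sigma$. All of $B_\sigma$ is then sold out, as required.

For (ii), let $\sigma$ have length $d$. Let $P_\sigma$ consist of the items passed over in step 4, that is, those items of the current bundle that are smaller than the one added. Then $|P_\sigma|\le(t-1)d$. A run has record $\sigma$ exactly when $B_\sigma\subseteq Z$ and $P_\sigma\cap Z=\emptyset$. Since $\sigma$ occurs for some $Z$, the set $P_\sigma$ is disjoint from $B_\sigma$. So is $S_\sigma$.

Let $E_\sigma$ be the event that $B_\sigma\cap R=\emptyset$ and $P_\sigma\cup S_\sigma\subseteq R$. Then
$$\Pr[E_\sigma]\ge(t+1)^{-d}(1+1/t)^{-(t-1)d-t}\ge e^{-1}\big(e(t+1)\big)^{-d}.$$
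On $E_\sigma$, the run for $Z=M\setminus R$ has record $\sigma$, and $\operatorname{top}(R)=S_\sigma$ meets $Q$. In particular, the events $E_\sigma$ are pairwise disjoint.

Since $\beta(B_\sigma)\ge d$ and $e^2<8$, the term of $\sigma$ in (ii) is
$$\Big(\frac e{8t+8}\Big)^{\beta(B_\sigma)}\le\big(e(t+1)\big)^{-d}\le e\,\Pr[E_\sigma].$$
Summing over $\sigma$ gives (ii). □

**Theorem 3.** *Suppose that bids are integers, bundles have at most $t$ items, and every item has at least $b$ copies. There is a polynomial-time universally truthful posted-price mechanism that, in the random-order model, is an LP-relative approximation with ratio*
$$O\Big((b+t)\big((8t+8)^{t/b}-1\big)\Big).$$
*This is $O(t^2)$ for $b\ge t$ and $O(t\log t)$ for $b\ge t\ln(8t+8)$.*

*Proof.* The displayed expression is decreasing in $b$, so we may assume that $b$ is the minimum supply. With the numbers of Lemma 6,
$$\Gamma=\Theta\big((b+t)((8t+8)^{t/b}-1)\big),\qquad\Gamma\ge1.$$
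Take $q=\Theta(1/\Gamma)$ satisfying (7), and apply Proposition 1 and Theorem 1.

At $b=t$ the expression equals $2t(8t+7)$, which gives the first special case. For the second, apply $e^y-1\le2y$ with $y=(t/b)\ln(8t+8)\le1$. □

## References

1. S. Agrawal, Z. Wang, and Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 62(4), 2014.
2. S. Assadi and S. Singla. Improved truthful mechanisms for combinatorial auctions with submodular bidders. In *FOCS*, 2019.
3. M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *J. ACM*, 62(2), 2015.
4. B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, 16:447–452, 1965.
5. K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *J. Mach. Learn. Res.*, 12, 2011.
6. J. Correa, A. Cristi, A. Fielbaum, T. Pollner, and S. M. Weinberg. Optimal item pricing in online combinatorial auctions. In *IPCO*, 2022.
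7. P. Dütting, T. Kesselheim, B. Lucier, R. Reiffenhäuser, and S. Singla. Online combinatorial allocations and auctions with few samples. In *FOCS*, 2024. arXiv:2409.11091.
8. M. Hajiaghayi and D. Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.
9. J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? In *STOC*, 2016.
10. G. O. H. Katona. Solution of a problem of A. Ehrenfeucht and J. Mycielski. *J. Combin. Theory Ser. A*, 17, 1974.
11. T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. In *ESA*, 2013.
12. T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. In *STOC*, 2014. arXiv:1311.2578.
13. P. Krysta and B. Vöcking. Online mechanism design (randomized rounding on the fly). In *ICALP*, 2012.
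14. R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. In *FOCS*, 2005.
15. D. Lehmann, L. I. O'Callaghan, and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *J. ACM*, 49(5), 2002.
16. O. Parekh and D. Pritchard. Approximation algorithms for generalized hypergraph matching problems. Report SAND2012-3502C. Later version: Generalized hypergraph matching via iterated packing and local ratio. In *WAOA*, 2014. arXiv:1604.00322.
17. R. Reiffenhäuser. An optimal truthful mechanism for the online weighted bipartite matching problem. In *SODA*, 2019.
18. A. Rubinstein and S. Singla. Improved combinatorial auctions with and without samples. arXiv:2610.17517, 2026.
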